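# ON THE SMOOTHED SAMPLE COMPLEXITY OF SATISFICING SEARCH

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In satisficing search, random experiments are carried out one at a time until their outcomes settle a question. Suppose that $n$ success probabilities are unknown and that no search costs more than $C$. In the worst case, learning a strategy within $\epsilon$ of the optimal cost takes order $n(C/\epsilon)^2$ trials of each experiment. We determine how far this can be improved when the unknown probabilities are randomly perturbed, so that they are independent and have densities at most $\phi$. For $n\ge2$, $\phi\ge2$ and $\epsilon/C$ below an absolute constant,

$$\Theta\left(\min\left\{n\Big(\frac C\epsilon\Big)^2,\ (\phi n)^{2/3}\Big(\frac C\epsilon\Big)^{4/3},\ \phi n\,\frac C\epsilon\right\}\right)$$

trials of each experiment are necessary and sufficient to guarantee expected excess cost $\epsilon$. The lower bound already holds for a $t$-out-of-$n$ problem. For unimodal densities, the upper bound is attained by Orponen and Greiner's method of optimizing for the observed frequencies. For arbitrary bounded densities it is attained by a learner that knows the densities, while their method can need order $n$ trials even at fixed accuracy.

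## INTRODUCTION

A client needs answers from $t$ servers. It has contracts with $k$ providers, each running $b$ servers of unknown reliability. One request per provider is free, and any further use incurs a flat penalty $C$. Before fixing its policy, the client may test every server $N$ times. How large must $N$ be for the policy to be nearly optimal?

This is a satisficing search problem in the sense of Simon and Kadane [11]. Orponen and Greiner [10] (see also [4]) studied such problems in a general model. They estimate the $n$ unknown probabilities by relative frequencies and take a strategy that is optimal for the estimates; we call this the *frequency method*. They proved that $2(nC/\epsilon)^2\ln(2n/\delta)$ trials of each experiment give excess cost at most $\epsilon$ with probability $1-\delta$. Guo, Huang, Tang and Zhang [5] later treated arbitrary bounded objectives on product distributions. Their results reduce the bound to $O(n(C/\epsilon)^2\ln(1/\delta))$, and show that order $n(C/\epsilon)^2$ is necessary for some objectives.

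In the worst case, then, finding a good strategy is as hard as learning the whole outcome distribution. But this hardness might depend on very precisely chosen probabilities. Smoothed analysis [13] tests this by adding a little noise to the adversary's choice. Kalai, Samorodnitsky and Teng [8] perturbed product distributions in this way, and Beier and Vöcking [2] allowed the adversary arbitrary densities bounded by $\phi$.

We show that for $n\ge2$ and $\phi\ge2$, with independent densities bounded by $\phi$, the best guarantee on the expected excess cost after $N$ trials of each experiment is of order $C\rho$, where

$$\rho=\min\left\{1,\ \sqrt{\frac nN},\ \frac{\sqrt{\phi n}}{N^{3/4}},\ \frac{\phi n}N\right\}.$$

Solving for $N$ gives the formula in the abstract. With noise and accuracy fixed, the number of trials falls from order $n$ to order $n^{2/3}$, and no further. Informally, about $\phi n/\sqrt N$ probabilities lie within sampling error of the ends of their ranges, and only these cost as much as they would in the worst case.

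Theorem 1 proves the lower bound for the client's problem. Theorem 2 shows that the frequency method attains it when the densities are unimodal, and also gives a high-confidence bound. Theorem 3 attains it for arbitrary bounded densities, provided they are known. Theorem 4 shows that the frequency method does not.

The closest earlier work on random parameters is by Xu and Raginsky [14], who bound the Bayesian excess risk for bounded losses by order $\sqrt{n/N}$. Hafez-Kolahi et al. [6] ask whether this square root can be removed. Our formula gives the exact order in the present model, including an intermediate range with exponent $3/4$. Another task that takes fewer samples than learning the distribution is sample amplification [1].

## BASIC NOTIONS: SEARCH STRUCTURES AND PERTURBED ENVIRONMENTS

We use the model of [10]. A *search structure* consists of:

- a finite set of experiments with independent outcomes;
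- a result function $R$, which labels each set of outcomes Success, Failure or Undecided;
- a nonnegative cost function on repetition-free sequences of experiments, which does not decrease when a sequence is extended.

A *strategy* is a decision tree that repeats no experiment on a path and stops only when the result is decided. The success probabilities of $e_1,\dots,e_n$ are unknown, and any others are known. The largest cost of a sequence is $C$.

Let $c(s;r)$ be the expected cost of strategy $s$ when the unknown probabilities are $r\in[0,1]^n$. Let $s^*(r)$ be an optimal strategy, with ties broken by a fixed measurable rule, and put $c^*(r)=c(s^*(r);r)$. Our upper bounds also hold for optimization within any fixed class of strategies.

Write $v(a)=a(1-a)$, and let $\mathrm{kl}(a,b)$ be the relative entropy between Bernoulli distributions. It is convex in $b$, and

$$2(a-b)^2\le \mathrm{kl}(a,b)\le (a-b)^2/v(b).$$

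The symbols $\lesssim$, $\gtrsim$ and $O(\cdot)$ hide only absolute constants.

We can write $c(s;r)=\mathbb E\,h_s(x)$, where the $x_i$ are independent bits with means $r_i$, and $0\le h_s\le C$. Thus $c(s;r)$ is affine in each coordinate, and

$$\mathbb E\,c(s;r)=c(s;\mathbb E r)\quad\text{for random } r \text{ with independent coordinates.}\tag{1}$$

The covariance of $h_s(x)$ with $x_i$ is $v(r_i)\,\partial_ic(s;r)$. The range of $h_s$ and Bessel's inequality therefore give

$$|\partial_ic(s;r)|\le C,\qquad \sum_i v(r_i)\,(\partial_ic(s;r))^2\le C^2/4.\tag{2}$$

Pinsker's inequality gives

$$|c(s;r)-c(s;r')|\le C\Big(\tfrac12\sum_i\mathrm{kl}(r_i,r_i')\Big)^{1/2}.\tag{3}$$

A distribution of the true vector $p$ is *$\phi$-smooth* if the $p_i$ are independent and have densities $f_i\le\phi$ on $[0,1]$. It is *unimodal* if every set $\{f_i>y\}$ is an interval. For example, each $p_i$ may be uniform on an adversarially chosen interval of length $1/\phi$.

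A *learner* sees $N\ge1$ independent trials of each $e_i$ and outputs a strategy $s$, possibly at random. Its *excess cost* is $\Delta=c(s;p)-c^*(p)$. Expectations are over $p$, the trials and the learner's randomness.

Let $X_i$ count the successes of $e_i$, and put $\hat p_i=X_i/N$ and $\bar p_i=\mathbb E[p_i\mid X_i]$. The frequency method outputs $s^*(\hat p)$. The $p_i$ remain independent given the trials, so by (1) every learner satisfies

$$\mathbb E\Delta\ \ge\ \mathbb E\,c^*(\bar p)-\mathbb E\,c^*(p),\tag{4}$$

with equality for the learner that outputs $s^*(\bar p)$.

## A LOWER BOUND FOR ALL LEARNERS

**Theorem 1** *Let $n\ge2$, $N\ge1$ and $\phi\ge2$. There are a search structure with exactly $n$ experiments and maximum cost $C$, and an interval $J\subseteq[\frac14,\frac34]$ of length at least $1/\phi$, such that if $p$ is uniform on $J^n$, every learner has $\mathbb E\Delta\gtrsim C\rho$.*

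(The learner may know the distribution of $p$. The cost of a sequence in this structure does not depend on its order.)

*Proof.* Replacing $\phi$ by $\min(\phi,2\sqrt N)$ leaves $\rho$ unchanged, so assume $\phi\le2\sqrt N$. Put

$$J=[\tfrac14,\tfrac14+\tfrac1\phi],\qquad b=\min(n,\lfloor4\sqrt N/\phi\rfloor)\ge2,\qquad k=\lfloor n/b\rfloor .$$

Form $k$ disjoint blocks of $b$ experiments. A sequence is *free*, with cost $0$, if it contains at most one experiment from each block and none outside the blocks. Every other sequence costs $C$. For a threshold $t\in\{1,\dots,k\}$, the result is Success after $t$ successes and Failure after $n-t+1$ failures.

With $i$ ranging over one block, let $\alpha=\mathbb E\max_ip_i$ and $\beta=\mathbb E\max_i\bar p_i$. We need two lemmas.

**Lemma 1** $\alpha-\beta\ge\phi b/(1024N)$.

**Lemma 2** *For some $t$, every learner has $\mathbb E\Delta\ge\frac3{16}C\min\{1,\sqrt k\,(\alpha-\beta)\}$.*

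Since $k\ge n/(2b)$, the lemmas give $\mathbb E\Delta\gtrsim C\min\{1,\phi\sqrt{nb}/N\}$. If $b=n$, the second entry is $\phi n/N$. Otherwise $b\ge2\sqrt N/\phi$, and the entry is at least $\sqrt{\phi n}/N^{3/4}$. The theorem follows in both cases.

*Proof of Lemma 1.* Let $\iota$ maximize $\bar p_i$ in the block, so that $\beta=\mathbb E\,p_\iota$. As in the winner-gap analysis of [2], let $g$ be the difference between the two largest $p_i$ in the block.

Condition on the block's probabilities up to an exchange of these two. This leaves two equally likely vectors. If $g\le1/(8\sqrt N)$, the relative entropy between the corresponding distributions of the trials is at most $2N\cdot\frac{16}3g^2\le\frac16$. Their total variation distance is then less than $\frac12$. So $\iota$ misses the best experiment with probability at least $\frac14$, and a miss loses at least $g$.

The variable $\phi g$ is a spacing of $b$ uniform points in $[0,1]$, so it has density $b(1-y)^{b-1}$. This is at least $b/2$ for $y\le y_0=\phi/(8\sqrt N)$, because $y_0\le1/(2b)$. Hence

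$$\alpha-\beta\ \ge\ \frac14\int_0^{y_0}\frac y\phi\cdot\frac b2\,dy\ =\ \frac{\phi b}{1024N}.$$

*Proof of Lemma 2.* Fix $r$, and let $M_l$ be its largest coordinate in block $l$. A free sequence has at most $k\le n-t$ experiments, so it cannot yield Failure. A search therefore costs $0$ only if it collects $t$ successes while remaining free.

As long as a search is free, we may generate its outcomes from independent uniform variables $U_1,\dots,U_k$, letting $e_i$ in block $l$ succeed when $U_l\le r_i$. It then collects at most $\#\{l:U_l\le M_l\}$ successes. Trying the best experiment of each block attains this number, so

$$c^*(r)=C\Pr[\#\{l:U_l\le M_l\}<t].$$

Let $H_t(a)=\Pr[\mathrm{Bin}(k,a)\ge t]$. The blocks are independent, so (4) becomes $\mathbb E\Delta\ge C(H_t(\alpha)-H_t(\beta))$.

We have $H_t'(a)=k\Pr[\mathrm{Bin}(k-1,a)=t-1]$. Put $d=\min(\alpha-\beta,1/\sqrt k)$. For $a\in[\beta,\beta+d]$, Chebyshev's inequality places $\mathrm{Bin}(k-1,a)$ in

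$$[(k-1)\beta-\sqrt k,\ (k-1)\beta+2\sqrt k]$$

with probability at least $\frac34$. This interval contains at most $4\sqrt k$ possible values of $t-1$. The sum of $H_t(\beta+d)-H_t(\beta)$ over these values is at least $\frac34kd$, so one term is at least $\frac3{16}\sqrt k\,d$. Since $H_t$ is increasing, this proves the lemma and the theorem. □

## THE COMPLEXITY OF THE FREQUENCY METHOD

**Theorem 2** *For every search structure and every unimodal $\phi$-smooth distribution, the frequency method has $\mathbb E\Delta\lesssim C\rho$. Moreover, for $0<\delta<1$, with probability at least $1-\delta$ over $p$ and the trials,*

$$\Delta\ \lesssim\ C\rho+C\sqrt{\ln(2/\delta)/N}.$$

(Thus confidence $1-\delta$ adds only $O((C/\epsilon)^2\ln(2/\delta))$ trials of each experiment.)

*Proof.* We can draw $p_i$ in two steps. First draw a level $y\in(0,\phi)$ with density equal to the length of $\{f_i>y\}$, and call this interval $J_i$. Then draw $p_i$ uniformly from $J_i$. Note that $\mathbb E[1/|J_i|]\le\phi$.

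Put $m_i=\mathbb E[p_i\mid J_i,X_i]$, $\hat s=s^*(\hat p)$ and $s=s^*(p)$. Since $c(\hat s;\hat p)\le c(s;\hat p)$, we have $\Delta\le T_1+T_2+T_3$, where

$$T_1=c(\hat s;p)-c(\hat s;m),\quad T_2=c(\hat s;m)-c(\hat s;\hat p),\quad T_3=c(s;\hat p)-c(s;p).$$

The term $T_2$ is the "optimizer's curse" of Smith and Winkler [12], who also observe that posterior means remove it. Let $Y_i=N\,\mathrm{kl}(\hat p_i,m_i)$.

**Lemma 3** *Each of $T_1$ and $T_3$ has mean zero, and exceeds $y>0$ with probability at most $e^{-Ny^2/C^2}$.*

**Lemma 4** *For each $i$, $\ \mathbb E|m_i-\hat p_i|\lesssim\phi/N$ and $\ \mathbb E\,e^{Y_i/2}-1\lesssim\min(1,\phi/\sqrt N)$.*

By (2) and (3), $T_2$ is at most both $C\sum_i|m_i-\hat p_i|$ and $C(\sum_iY_i/2N)^{1/2}$. Together with $\Delta\le C$, the lemmas and Jensen's inequality give $\mathbb E\Delta\lesssim C\rho$.

The $Y_i$ are independent. Markov's inequality for $\exp(\sum_iY_i/2)$ shows that, with probability at least $1-\delta/3$,

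$$\sum_iY_i\lesssim n\min(1,\phi/\sqrt N)+\ln(3/\delta).$$

With Lemma 3, this gives the second claim with the entry $\phi n/N$ omitted from $\rho$. That entry matters only if $\phi n<\sqrt N$. In that case $\sqrt{\phi n}/N^{3/4}<1/\sqrt N$, which the confidence term absorbs.

*Proof of Lemma 3.* By (1), $T_1$ has mean zero given all the $J_i$ and $X_i$, and $T_3$ has mean zero given $p$.

For the tail of $T_3$ we use an argument of Hoeffding [7]. Fix $p$, permute the trials of each experiment independently at random, and read them as $N$ outcome vectors. These vectors are independent with the true outcome distribution. Given the counts, the average of $h_s$ over them has expectation $c(s;\hat p)$. Jensen's inequality and Hoeffding's lemma give $\mathbb E\,e^{\lambda T_3}\le e^{\lambda^2C^2/8N}$, and hence $\Pr[T_3>y]\le e^{-2Ny^2/C^2}$.

For $T_1$ we use the following standard fact [9]. If $e^{-U}$ is a probability density on a convex set and $\nabla^2U\succeq\kappa I$, then a $C$-Lipschitz function exceeds its mean by $y$ with probability at most $e^{-\kappa y^2/2C^2}$.

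Condition on all the $J_i$ and $X_i$, which fixes $\hat s$, and write $p_i=\sin^2\theta_i$. The $\theta_i$ are independent. Each lies in a subinterval of $[0,\pi/2]$, where its density is proportional to

$$(\sin\theta_i)^{2X_i+1}(\cos\theta_i)^{2(N-X_i)+1}.$$

The negative logarithm of this has second derivative at least $2N+2$. By (2), the gradient of $c(\hat s;p)$ with respect to $\theta$ has squared norm $\sum_i4v(p_i)(\partial_ic)^2\le C^2$. The fact now gives the claimed tail.

*Proof of Lemma 4.* Drop the index $i$ and condition on $J$, of length $1/\psi$. It suffices to prove the bounds with $\psi$ in place of $\phi$, since $\mathbb E\psi\le\phi$.

Let $W=N\,\mathrm{kl}(\hat p,p)$. Convexity gives $e^{Y/2}\le\mathbb E[e^{W/2}\mid X]$. Under any law for which $\Pr[W\ge w]\le2e^{-w}$ for all $w\ge0$, integration gives

$$\mathbb E[e^{W/2}\mathbf 1\{W\ge w\}]\le4e^{-w/2}.\tag{5}$$

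This applies given $p$, by the Chernoff bound, so $\mathbb E\,e^{Y/2}\le4$.

For $x=0,\dots,N$, let $\nu_x$ be the law of the $(x+1)$st smallest of $N+1$ uniform points in $[0,1]$. Then $\Pr[X=x]=\psi\,\nu_x(J)/(N+1)$, and given $X=x$ the law of $p$ is $\nu_x$ conditioned on $J$. For $a\ge x/N$,

$$\nu_x([a,1])=\Pr[\mathrm{Bin}(N+1,a)\le x]\le\Pr[\mathrm{Bin}(N,a)\le x]\le e^{-N\mathrm{kl}(x/N,a)}.$$

The lower tail is symmetric. So with $\hat p=x/N$ fixed, $\nu_x(W\ge w)\le2e^{-w}$, and (5) holds under $\nu_x$ too.

Let $d_x$ be the distance from $x/N$ to the nearer endpoint of $J$, and put $z_x=e^{-Nd_x^2}$. Then $\sum_xz_x\lesssim\sqrt N$. We bound the contribution of each value $X=x$.

*Case 1: $x/N\notin J$ or $d_x\le1/\sqrt N$.* In the first event $W\ge2Nd_x^2$ throughout $J$, and in the second $z_x\ge1/e$. Either way, (5) gives

$$\Pr[X=x]\,e^{Y/2}\ \le\ \frac\psi{N+1}\int_Je^{W/2}\,d\nu_x\ \lesssim\ \frac\psi N z_x .$$

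Also $|m-\hat p|\le\sqrt{Y/2N}\le e^{Y/2}/\sqrt N$. These values of $x$ thus contribute $O(\psi/N)$ to the first expectation in the lemma and $O(\psi/\sqrt N)$ to the second.

*Case 2: $x/N\in J$ and $d_x>1/\sqrt N$.* Now $\sqrt N<x<N-\sqrt N$, and $\tau=1-\nu_x(J)\le2z_x^2<\frac13$. The law $\nu_x$ has mean $u=(x+1)/(N+2)$ and variance

$$\sigma^2=v(u)/(N+3)\le\min(u,1-u)^2 .$$

The Cauchy–Schwarz inequality for the covariance of $p$ and $\mathbf 1_J$ gives $(m-u)^2\le\sigma^2\tau/(1-\tau)\le\sigma^2/2$. It follows that $v(m)\ge v(u)/4$. Since $|u-\hat p|\le1/(N+2)$,

$$|m-\hat p|\lesssim\frac{z_x}{\sqrt N}+\frac1N,$$

$$Y\le\frac{N(m-\hat p)^2}{v(m)}\lesssim z_x^2+\frac N{(x+1)(N-x+1)}\lesssim z_x+\frac1{\sqrt N}.$$

In particular $Y$ is bounded, so $e^{Y/2}-1\lesssim Y$. Multiplying by $\Pr[X=x]\le\psi/(N+1)$ and summing again gives $O(\psi/N)$ and $O(\psi/\sqrt N)$. This completes the proof of Theorem 2. □

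## THE CASE OF ARBITRARY BOUNDED DENSITIES

A bounded density may rise and fall many times on the scale of the sampling error, and Lemma 4 then has no analogue. We use instead that $c^*$ is concave in each coordinate, so that estimation errors need only be tested against monotone functions. Monotone test functions play a similar role for rough densities in the work of Feng, Kao, Xu and Samworth [3].

**Theorem 3** *For every search structure and every $\phi$-smooth distribution, the learner that knows the densities and outputs $s^*(\bar p)$ has $\mathbb E\Delta\lesssim C\rho$.*

*Proof.* Scale so that $C=1$. The main step concerns a single experiment.

**Lemma 5** *Let $p\in[0,1]$ have density at most $\phi$, and let $\bar p$ be its posterior mean after $N$ trials. Let $g:[0,1]\to[-1,1]$ be nonincreasing, and put $V=\mathbb E[v(p)g(p)^2]$. For every $L>0$,*

$$\mathbb E[g(p)(\bar p-p)]\ \lesssim\ \min\left\{\frac\phi N,\ \ \frac{L\phi}N+\frac V{L\sqrt N}+\frac\phi{N^2}\right\}.$$

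We first deduce the theorem. By (4), our learner is at least as good as the frequency method. For fixed $p$, that method has expected excess at most $\mathbb E[c(\hat s;p)-c(\hat s;\hat p)]$, because $T_3$ has mean zero. By (3) and $\mathbb E\,\mathrm{kl}(\hat p_i,p_i)\le1/N$, this is at most $\sqrt{n/2N}$. It remains to obtain the last two entries of $\rho$.

Let $g_i(r)$ be the derivative $\partial_ic(s;r)$ for the fixed strategy $s=s^*(r)$. If $r'$ differs from $r$ only in coordinate $i$, then

$$c^*(r')\le c^*(r)+g_i(r)(r_i'-r_i).$$

Adding the same inequality with $r$ and $r'$ exchanged shows that $g_i$ is nonincreasing in $r_i$.

For $\lambda\in[0,1]$, form a random vector $r$ by choosing each $r_i$ independently to be $p_i$ with probability $\lambda$ and $\bar p_i$ otherwise. Let $\Phi(\lambda)=\mathbb E\,c^*(r)$, so that $\mathbb E\Delta=\Phi(0)-\Phi(1)$. Let $r^i$ and $\bar r^i$ be $r$ with coordinate $i$ set to $p_i$ and $\bar p_i$, respectively. Differentiating the polynomial $\Phi$ gives

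$$-\Phi'(\lambda)=\sum_i\mathbb E[c^*(\bar r^i)-c^*(r^i)]\le\sum_i\mathbb E[g_i(r^i)(\bar p_i-p_i)].$$

The other coordinates of $r^i$ are independent of $(p_i,X_i)$, so Lemma 5 applies to each term after conditioning on them. Its first bound yields $\mathbb E\Delta\lesssim\phi n/N$.

For the second bound, recall that coordinate $i$ is chosen to be $p_i$ with probability $\lambda$, independently of $r^i$. Hence, by (2),

$$\lambda\sum_i\mathbb E[v(p_i)g_i(r^i)^2]\le\mathbb E\sum_iv(r_i)g_i(r)^2\le\tfrac14 .$$

Taking $L=N^{1/4}/\sqrt{\lambda\phi n}$, we obtain

$$-\Phi'(\lambda)\lesssim\frac1{\sqrt\lambda}\cdot\frac{\sqrt{\phi n}}{N^{3/4}}+\frac{\phi n}{N^2}.$$

We may assume $\sqrt{\phi n}/N^{3/4}\le1$, and then the first term dominates. Integration over $\lambda$ gives the theorem.

*Proof of Lemma 5.* Let $p'$ be a conditionally independent copy of $p$ given the count $X$. As $p$ and $p'$ are exchangeable,

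$$A(t):=\mathbb E[(\bar p-p)\mathbf 1\{p\le t\}]=\mathbb E[(p'-p)\mathbf 1\{p\le t<p'\}].$$

Put $B(t)=\mathbb E[v(p)\mathbf 1\{p\le t\}]$. We claim that, for $0<\eta\le1$,

$$A(t)\lesssim\frac\phi N\qquad\text{and}\qquad A(t)\lesssim\eta B(t)+\frac\phi{(\eta N)^2}.\tag{6}$$

Suppose $p\le t<p'$. Let $q$ be whichever of $p,p'$ is farther from $\hat p$, and write $D(q)=|q-\hat p|$. Both $p'-p$ and $|q-t|$ are at most $2D(q)$. Since $(p,X)$ and $(p',X)$ have the same law,

$$A(t)\le4\,\mathbb E[D(p)\mathbf 1\{|p-t|\le2D(p)\}].$$

By Hoeffding's inequality, for every value of $p$ the variable $D(p)$ is stochastically dominated by a variable $Z$ with tail $\min(1,2e^{-2Ny^2})$. The density bound gives

$$A(t)\le4\phi\int_{\mathbb R}\mathbb E[Z\,\mathbf 1\{|a-t|\le2Z\}]\,da=16\phi\,\mathbb EZ^2\le16\phi/N .$$

For the second claim in (6), pairs with $p'-p\le\eta v(p)$ contribute at most $\eta B(t)$. For the other pairs,

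$$v(q)\le v(p)+(p'-p)\le2(p'-p)/\eta\le4D(q)/\eta .$$

For these we may repeat the argument with $D(q)$ replaced by $D'(q)=D(q)\mathbf 1\{D(q)\ge\eta v(q)/4\}$. When $y\ge\eta v(p)/4$, Bernstein's inequality gives

$$\Pr[D(p)\ge y\mid p]\le2\exp\Big(-\frac{Ny^2}{2v(p)+2y/3}\Big)\le2e^{-\eta Ny/9}.$$

So $D'(p)$ obeys the last bound for every $y>0$. The new dominating variable has $\mathbb EZ^2\lesssim(\eta N)^{-2}$, which proves (6).

Split $g$ into its positive and negative parts. The reflection $p\mapsto1-p$ reduces the negative part to the positive case, so assume $g\ge0$. For $a>0$, the set $\{g>a\}$ is an interval $[0,t_a]$, up to a null set. Therefore

$$\mathbb E[g(p)(\bar p-p)]=\int_0^1A(t_a)\,da,\qquad B(t_a)\le V/a^2 .$$

The first part of (6) bounds the whole integral by $O(\phi/N)$, and its portion over $a\le L$ by $O(L\phi/N)$. For $a>L$, use the second part with $\eta=\min\{1,(a/L)^{2/3}/\sqrt N\}$:

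$$A(t_a)\lesssim\frac V{\sqrt N\,L^{2/3}a^{4/3}}+\frac\phi N\Big(\frac La\Big)^{4/3}+\frac\phi{N^2}.$$

Integrating over $L<a\le1$ proves the lemma, and with it Theorem 3. □

The posterior means in Theorem 3 cannot be replaced by relative frequencies.

**Theorem 4** *For all $n\ge2$ and $N\ge1$, there are a search structure with $n$ unknown probabilities and maximum cost $C$, and a $2$-smooth distribution, for which the frequency method has $\mathbb E\Delta\gtrsim C\min(1,n/N)$, however ties are broken.*

(When $n^{2/3}\ll N\le n$, the frequency method thus loses a constant fraction of $C$, while the learner of Theorem 3 loses $o(C)$. The structure uses exponentially many auxiliary experiments with known probabilities.)

*Proof.* We need a density under which the error of $\hat p$ can be partly predicted from $\hat p$ itself.

**Lemma 6** *There are a density $f\le2$ and a function $w:[0,1]\to[-1,1]$ such that, for one experiment with $p\sim f$,*

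$$\gamma:=\mathbb E[w(\hat p)(p-\hat p)]\ge1/(6400\sqrt N).$$

Give every $p_j$ this density. Put $a=\min(1,\gamma\sqrt n)$ and $\mu=a/(\gamma n)\le1/\sqrt n$. Let $Q=\{0,1/M,\dots,1\}^n$, where $M$ is a large multiple of $N$. With $\mathrm i=\sqrt{-1}$, define

$$\Pi(q,r)=\prod_{j=1}^n\big(1+\mathrm i\mu\,w(q_j)(r_j-q_j)\big),\qquad \ell_q(x)=2-\mathrm{Re}\,\Pi(q,x)+\frac2n\|x-q\|^2 .$$

For $q,r\in[0,1]^n$ we have $|\Pi(q,r)|\le e^{\|r-q\|^2/2n}\le\sqrt e$, so $0<\ell_q(x)<6$.

Add experiments $d_q$ for $q\in Q$ and $z_x$ for $x\in\{0,1\}^n$, all with known success probability $1$. The sequence $\langle d_q,e_1,\dots,e_n,z_x\rangle$ costs $C\ell_q(x)/6$, its proper prefixes cost $0$, and all remaining sequences cost $C$. The result is Success once all the $e_j$ have been performed, together with the $z_x$ that names their outcome vector. Otherwise it is Undecided.

A strategy that begins with $d_q$ pays at least $C\ell_q(x)/6$ on outcome $x$, and one such strategy pays exactly this on every $x$. Any other strategy pays $C$. Under probabilities $r$, the mean of $\ell_q(x)$ is $1+\frac2n\sum_jv(r_j)+G(q,r)$, where

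$$G(q,r)=1-\mathrm{Re}\,\Pi(q,r)+\frac2n\|r-q\|^2\ \ge\ \frac1n\|r-q\|^2 .$$

The inequality uses $e^{y/2}\le1+y$ on $[0,1]$. Since $G(r,r)=0$, every strategy that is optimal for $\hat p$ begins with $d_{\hat p}$. Hence

$$\Delta\ge\frac C6\Big(G(\hat p,p)-\min_{q\in Q}G(q,p)\Big).$$

The minimum tends to $0$ uniformly in $p$ as $M$ grows. By independence, $\mathbb E\,\Pi(\hat p,p)=(1+\mathrm ia/n)^n$. The binomial expansion of its real part alternates with decreasing terms, so

$$\mathbb E\,G(\hat p,p)\ge\frac{n-1}{2n}a^2-\frac{a^4}{24}\ge\frac{a^2}5 .$$

For large $M$ we obtain $\mathbb E\Delta\ge Ca^2/36\gtrsim C\min(1,n/N)$.

*Proof of Lemma 6.* If $\sqrt N<160\pi$, take $f=1$ and $w(y)=1-2y$. Then $\gamma=1/(3N)$, which suffices.

Otherwise choose a multiple $\omega$ of $2\pi$ in $[\sqrt N/80,\sqrt N/40]$, and take $f(y)=1+\cos\omega y$ and $w(y)=-\sin\omega y$. Hoeffding's inequality gives $\mathbb E|\hat p-p|^3\le N^{-3/2}$. Taylor expansion of $w$ around $p$ yields

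$$\gamma\ge\frac\omega N\int_0^1(1+\cos\omega y)\cos(\omega y)\,v(y)\,dy-\frac{\omega^2}{2N^{3/2}} .$$

The integral equals $\frac1{12}-\frac9{4\omega^2}\ge\frac1{40}$. So $\gamma\ge\omega/(80N)\ge1/(6400\sqrt N)$, which proves the lemma and Theorem 4. □

## CONCLUSION

For independent perturbations with density bound $\phi\ge2$, we have found, up to constant factors, how many trials of each experiment are needed to learn a search strategy of small expected excess cost. At fixed noise and accuracy the answer is order $n^{2/3}$. The frequency method achieves it for unimodal perturbations, but not for all bounded densities.

Two questions remain open. We do not know whether a learner ignorant of the densities can match Theorem 3 when they are not unimodal. Also, our lower bound limits the trials of each experiment, as in [10]. It does not determine the smallest total number of trials when they may be allocated adaptively.
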